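# The Reach and Limits of Bayesian Exploration with Independent Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much of the benefit of a prior an efficient reinforcement learner can obtain when the prior is independent across state–action pairs, so that inference and planning are both easy. If near-ties between actions are rare, posterior sampling identifies the optimal policy almost as fast as any learner, with no explicit dependence on the number of states, the number of actions or the entropy of the prior. This holds with a simulator, and online at a cost set by the uncertainty in the transitions. In general, almost none of the benefit is attainable. Unless BPP = PSPACE, for every $\eta>0$ and every polynomial-time learner, there are tabular problems with $U$ independent, uniformly distributed transition probabilities on which the best learner is nearly optimal after $U^\eta$ episodes, while the given learner, with probability $0.99$, earns nothing for $U^{1-\eta}$ episodes. The exponent $1$ is optimal.

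## 1 INTRODUCTION

A prior is useful to a reinforcement learner if it shortens exploration. The Bayes-optimal learner obtains all of this benefit, but it must plan over beliefs. Practical learners sample models from the posterior instead. The available guarantees can be sorted into *worst-case*, *entropy-based* and *competitive* ones.

Worst-case guarantees grow with the size of the Markov decision process (MDP). The sample complexity bound for **BOSS** (Asmuth et al., 2009), proved for independent priors, is proportional to the number of state–action pairs. So is the near-Bayesian bound of Kolter and Ng (2009). Posterior sampling, or **PSRL** (Strens, 2000; Osband et al., 2013), is now known to attain the minimax regret rate, to leading order, under every prior (Goo & Hong, 2026). These results do not say that the learner is fast whenever the prior makes fast learning possible.

Entropy-based guarantees cover information-directed sampling (Russo & Van Roy, 2018; Hao & Lattimore, 2022) and the decision-estimation framework, whose upper and lower bounds differ by the complexity of estimating the model (Foster et al., 2023). With independent parameters, that complexity generally grows with the number of uncertain pairs.

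Competitive guarantees compare directly with the best learner for the given prior. For independent bandit arms, Sellke and Valiant (2026) proved the conjecture of Guha and Munagala (2014) that Thompson sampling makes at most twice the optimal expected number of mistakes. On the negative side, exact planning under independent uncertainty is PSPACE-hard (Fried et al., 2013), and partially observable problems are hard to approximate (Lusena et al., 2001). Neither fact excludes an efficient learner that compensates with somewhat more experience. Kane et al. (2022) do exclude one, but for exponentially large MDPs with function approximation.

This paper gives a competitive guarantee for **PSRL** in MDPs (Section 3). It replaces the number of state–action pairs by the number that the best learner needs to examine. It requires near-ties to be rare, which a small random perturbation of the rewards ensures. It also requires either a simulator or limited uncertainty about transitions. We then show that for the simplest Dirichlet priors, the optimal sample complexity is PSPACE-hard to approximate within essentially the trivial factor (Section 4). The hardness persists if only one of the two requirements is dropped.

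We work with episodes, whereas Asmuth et al. study one discounted trajectory. Like them, we assume that the environment is drawn from the prior and that the posterior can be sampled.

## 2 POSTERIOR SAMPLING AND ITS BENCHMARK

An episode starts in a fixed state and passes through $H$ disjoint layers of states. There are $S$ states in all, each with at most $A$ actions. A model $m$ assigns to each pair $x=(s,a)$ a distribution $m_x$ of a reward in $[0,1]$ and a successor in the next layer. We write $m_x[r+V]$ for the expectation of the reward plus the value of $V$ at the successor. The true model $X$ is drawn from a prior under which the $X_x$ are independent. They remain independent under every posterior.

Policies are deterministic maps from states to actions. Let $V_m^\pi$ and $V_m^*$ be the value functions, evaluated at the start state when used as numbers. Let $\pi_m$ be the optimal policy, with ties broken by a fixed order of the actions. Let $d_m^\pi$ give the probability of visiting a state or pair. Define

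$$\mathrm{reg}_m(\pi)=V_m^*-V_m^\pi,\qquad \mathrm{dis}_m(\pi,\pi')=\Pr_{m,\pi}\big(\text{some visited state has }\pi(s)\ne\pi'(s)\big).$$

The second quantity is the total variation distance between the two laws of the trajectory. It is therefore symmetric and satisfies the triangle inequality.

**Algorithm 1 PSRL**

**for** $t=1,\dots,T$ **do**

1. Draw $Y_t$ from the posterior and set $\pi_t=\pi_{Y_t}$.
2. *Online:* run $\pi_t$ for one episode in $X$. *With a simulator:* draw a trajectory of $\pi_t$ in $Y_t$, and obtain one outcome from $X_x$ for each pair $x$ on it.
3. Update the posterior.

Its *mistake rate* is $M_T=\frac1T\sum_t\mathbb E\,\mathrm{dis}_X(\pi_t,\pi_X)$.

Our benchmark is an *inspector*. It knows the prior, has unlimited computation, and may randomize. It chooses pairs adaptively, sees $X_x$ exactly for each, and returns a policy $\hat\pi$. Let $I$ be the set of inspected pairs. The inspector has *cost* $N\ge1$ if $\mathbb E|I|\le N$, and its *error* is $\delta=\mathbb E\,\mathrm{dis}_X(\hat\pi,\pi_X)$. An inspector of cost $nH$ can imitate any learner that uses $n$ episodes.

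Two more quantities enter the bound. The *gap* of action $a$ at $s$ is $V_m^*(s)-m_{s,a}[r+V_m^*]$. A state is a *$\Delta$-tie* if an action other than $\pi_m(s)$ has gap less than $\Delta$. Let $\tau_m(\Delta)$ be the probability that $\pi_m$ visits a $\Delta$-tie in $m$, and put $\tau(\Delta)=\mathbb E\,\tau_X(\Delta)$.

The *access factor* $\kappa$ depends on how data are collected.

- Online, suppose that for each $t$, with probability at least $1-1/T$, every transition probability of $Y_t$ is at most $\Lambda$ times its posterior mean. Then $\kappa=\Lambda^{H-1}$. If only the rewards are unknown, $\kappa=1$.
- With a simulator, suppose that in every model each pair has at most $b$ successors. Then $\kappa=b$, whatever the prior.

## 3 ANALYSIS

This section compares **PSRL** with an arbitrary inspector (Theorem 3.1) and then bounds $\kappa$ and $\tau$. Throughout, $C$ denotes absolute constants and $\ell=\ln(2HT)$.

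### 3.1 A COMPETITIVE BOUND FOR PSRL

Run the inspector once on $X$, with its own random seed and without showing anything to **PSRL**. Define the *hybrid* $Z_t$ to agree with $X$ on $I$ and with $Y_t$ elsewhere. Exchanging unqueried coordinates between two draws is an idea used by O'Donnell et al. (2005) for decision trees and by Sellke and Valiant (2026) for bandits. We show that $\pi_t$ is nearly optimal in the hybrid, and then transfer this fact to $X$.

Let $\mathcal G_t$ consist of the history before episode $t$, the inspector's seed, and the results of its inspections. It determines $I$ and $\hat\pi$.

**Lemma 3.1** *Given $\mathcal G_t$, the coordinates of $X$ outside $I$ and all coordinates of $Y_t$ are independent, each with its marginal law under PSRL's posterior. Consequently, $(\mathcal G_t,Z_t)$ has the law of $(\mathcal G_t,X)$, and*

$$\mathbb E\,\mathrm{reg}_{Z_t}(\pi_t)=\mathbb E\big[V_{Y_t}^{\pi_t}-V_{Z_t}^{\pi_t}\big].\tag{1}$$

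**Proof.** Given the history and the seed, $X$ has independent coordinates and $Y_t$ is an independent copy. Each decision of the inspector depends only on coordinates it has already seen. By induction on the number of inspections, the unseen coordinates keep their joint law. This proves the two distributional claims. They give $\mathbb EV_{Z_t}^*=\mathbb EV_X^*=\mathbb EV_{Y_t}^{\pi_t}$, and (1) follows. □

The two models on the right of (1) differ only on $I$. Errors on all other pairs have disappeared.

**Lemma 3.2** *For every inspector of cost $N$,*

$$\frac1T\sum_{t=1}^T\mathbb E\,\mathrm{reg}_{Z_t}(\pi_t)\le\varepsilon_T:=C\ell\sqrt{\frac{\kappa H^3N}{T}}.$$

**Proof.** Consider the online case first. Let $k_t(x)$ be the number of outcomes observed at $x$ before episode $t$, and let $\hat m_x$ be their empirical distribution. For a layer $h$, consider the event that

$$\big|(m_x-\hat m_x)[r+V_m^*]\big|\le H\sqrt{2\ell/k_t(x)}\quad\text{for every observed pair }x\text{ in layer }h.$$

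For $m=X$, it fails with probability at most $2T^2e^{-4\ell}$. To see this, condition on $X$, number the at most $T$ observed pairs of the layer in order of first visit, and apply Hoeffding's inequality to each pair and sample size.

Given the history, two other models have the law of $X$: the sample $Y_t$, and the model that agrees with $X$ on layer $h$ and with $Y_t$ elsewhere. Both have optimal values $V_{Y_t}^*$ on layer $h+1$. (Osband and Van Roy (2017) make related use of independence.) Applying the event to both and taking a union bound over layers, we find that with probability at least $1-1/T$, for all $x$,

$$\big|(Y_{t,x}-X_x)[r+V_{Y_t}^*]\big|\le w_t(x):=CH\sqrt{\ell/(1+k_t(x))}.$$

On this event, telescoping the Bellman equations and applying Cauchy–Schwarz gives

$$V_{Y_t}^{\pi_t}-V_{Z_t}^{\pi_t}=\sum_{x\in I}d_{Z_t}^{\pi_t}(x)\,(Y_{t,x}-X_x)[r+V_{Y_t}^*]\le\Big(H\sum_{x\in I}d_{Z_t}^{\pi_t}(x)w_t(x)^2\Big)^{1/2}.\tag{2}$$

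No path uses a pair twice. By Lemma 3.1, $\mathbb E[d_X^{\pi_t}(x)\mid\mathcal G_t,Y_t]$ is therefore the visit probability in the model that equals $X$ on $I$ and the posterior mean elsewhere. On the event defining $\Lambda$, a comparison path by path shows that

$$d_{Z_t}^{\pi_t}(x)\le\kappa\,\mathbb E[d_X^{\pi_t}(x)\mid\mathcal G_t,Y_t].$$

The set $I$ does not change with $t$, and each visit to $x$ increases $k_t(x)$. Hence

$$\mathbb E\sum_t\sum_{x\in I}\frac{d_X^{\pi_t}(x)}{1+k_t(x)}\le N(1+\ln T).\tag{3}$$

Sum (2) over $t$ and apply Cauchy–Schwarz again. The exceptional events contribute at most $2H$ in total, so (1) gives the result.

With a simulator, telescope in the other direction:

$$V_{Y_t}^{\pi_t}-V_{Z_t}^{\pi_t}=\sum_{x\in I}d_{Y_t}^{\pi_t}(x)\,(Y_{t,x}-X_x)[r+V_{Z_t}^{\pi_t}].$$

Apply the concentration argument, for $X$ and $Y_t$, to the mean reward and to each of the at most $2^b$ sets of successors. This controls the $\ell_1$ error of the transitions and bounds the last factor by $\sqrt b\,w_t(x)$. Observations are now drawn according to $d_{Y_t}^{\pi_t}$, so (3) holds with that visit probability. The calculation concludes as before. □

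**Lemma 3.3** *For all $m$, $\pi$ and $\Delta>0$,*

$$\mathrm{dis}_m(\pi,\pi_m)\le\tau_m(\Delta)+\mathrm{reg}_m(\pi)/\Delta.\tag{4}$$

*Moreover, $\mathbb E\,\mathrm{dis}_X(\hat\pi,\pi_t)\le H\,\mathbb E\,\mathrm{dis}_{Z_t}(\hat\pi,\pi_t)$.*

**Proof.** Couple the trajectories of $\pi$ and $\pi_m$ until the policies first differ. At that point, either the state is a $\Delta$-tie or $\pi$ takes an action of gap at least $\Delta$. The regret of $\pi$ is the expected sum of its gaps, which proves (4).

For the second claim, a union bound gives

$$\mathrm{dis}_X(\hat\pi,\pi_t)\le\sum_{h}\ \sum_{s\text{ in layer }h}d_X^{\hat\pi}(s)\,\mathbb I\big(\hat\pi(s)\ne\pi_t(s)\big).$$

Condition on $\mathcal G_t$. The indicator depends only on $Y_t$ in layers $h,\dots,H$. Both $d_X^{\hat\pi}(s)$ and $d_{Z_t}^{\hat\pi}(s)$ depend only on earlier layers. By Lemma 3.1, they are independent of the indicator and have equal means. We may thus replace $X$ by $Z_t$ in the expectation, and each layer then contributes at most $\mathrm{dis}_{Z_t}(\hat\pi,\pi_t)$. □

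**Theorem 3.1** *Take any independent prior and any inspector with cost $N$ and error $\delta$. For all $\Delta>0$, PSRL satisfies*

$$M_T\le\delta+H\left(\delta+\tau(\Delta)+\frac{C\ell}{\Delta}\sqrt{\frac{\kappa H^3N}{T}}\right).$$

*If the transitions are known, the factor $H$ in front of the parentheses can be omitted.*

**Proof.** Use the triangle inequality in $X$, then Lemma 3.3, then the triangle inequality in $Z_t$:

$$\mathbb E\,\mathrm{dis}_X(\pi_t,\pi_X)\le\delta+H\big(\mathbb E\,\mathrm{dis}_{Z_t}(\hat\pi,\pi_{Z_t})+\mathbb E\,\mathrm{dis}_{Z_t}(\pi_t,\pi_{Z_t})\big).$$

By Lemma 3.1, the first expectation on the right is $\delta$. By (4), the second is at most $\tau(\Delta)+\mathbb E\,\mathrm{reg}_{Z_t}(\pi_t)/\Delta$. Average over $t$ and apply Lemma 3.2. With known transitions, $\mathrm{dis}_X=\mathrm{dis}_{Z_t}$, so no factor $H$ arises. □

Thus, if any learner identifies the optimal policy in $n$ episodes, **PSRL** makes the last term at most $\epsilon$ within $\tilde O(n\kappa\,\mathrm{poly}(H/\epsilon\Delta))$ episodes. It does not need to know $n$.

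### 3.2 THE ACCESS FACTOR AND NEAR-TIES

**Lemma 3.4** *Suppose the rewards are known and each pair has a Dirichlet prior on a known set of successors, with all parameters at least $\alpha$. Then one may take $\Lambda=1+\sqrt{2u/\alpha}+u/\alpha$, where $u=\ln(S^2AT)$.*

**Proof.** A sampled transition probability $p$ has the law of $G/(G+G')$, for independent Gamma variables of shapes $a\ge\alpha$ and $a'$. This ratio is independent of $G+G'$, so $(a+a')p=\mathbb E[G\mid p]$. By Jensen's inequality, the Chernoff bound for $G$ also applies to $(a+a')p$. Hence $(a+a')p$ exceeds $a+\sqrt{2au}+u$ with probability at most $e^{-u}$. The mean of $p$ is $a/(a+a')$, and a union bound finishes the proof. □

Online, this gives $\kappa=O(1)$ when $\alpha\ge H^2u$, and $\kappa\le(Cu)^{H-1}$ when $\alpha=1$. The next lemma is an isolation argument of the kind used in smoothed analysis (Beier & Vöcking, 2006).

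**Lemma 3.5** *Fix a model, and add to the reward of each pair an independent exponential variable of mean $\sigma$. The resulting model $m$ has $\mathbb E\,\tau_m(\Delta)\le H\Delta/\sigma$.*

**Proof.** Fix a state $s$. Condition on which action is best at $s$ and on all perturbations except that action's. By memorylessness, $V_m^*(s)=v_0+E$, where $E$ is exponential with mean $\sigma$ and $v_0$ is at least the value of every other action. A $\Delta$-tie therefore requires $E<\Delta$.

The optimal start value is a convex function of $V_m^*(s)$, with subgradient $d_m^{\pi_m}(s)$. So this visit probability is nondecreasing in $E$. Chebyshev's association inequality gives

$$\mathbb E\big[d_m^{\pi_m}(s)\,\mathbb I(E<\Delta)\big]\le(\Delta/\sigma)\,\mathbb E\,d_m^{\pi_m}(s).$$

Remove the conditioning and sum over $s$. □

**Corollary 3.1** *Take any independent prior with rewards in $[0,1/2]$. Perturb it as in Lemma 3.5 and announce the perturbation. Suppose that some learner returns, after $n\ge1$ episodes, a policy with expected regret at most $\rho$. If $\kappa$ is valid for all perturbations and $T\ge\kappa H^4\ell^2n/\rho^2$, then*

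$$M_T\le C\sqrt{H^3\rho/\sigma}+SAe^{-1/(2\sigma)}.$$

*Here both $\rho$ and $M_T$ are averaged over the perturbation.*

**Proof.** The last term bounds the probability that some perturbation exceeds $1/2$. Otherwise Theorem 3.1 applies, with $N=nH$ and $\varepsilon_T\le C\rho$. On average, $\tau(\Delta)\le H\Delta/\sigma$, and (4) gives $\delta\le H\Delta/\sigma+\rho/\Delta$. Choose $\Delta=\sqrt{\rho\sigma/H}$. □

If the Bayes-optimal learner has total regret $R_n$ over $n$ episodes, one may take $\rho=R_n/n$. Stop it before a uniformly random episode and return the optimal policy of the posterior mean model. By independence, no behavior has a higher expected reward in that episode.

## 4 LIMITS OF EFFICIENT EXPLORATION

Call a pair a *coin* if it has two possible successors and the probability of the first, its *bias*, is uniform on $[0,1]$. Call an independent prior *flat* if the rewards are known and every pair is either known or a coin. Let $U$ be the number of uncertain pairs.

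Any such problem can be learned to constant accuracy in $\tilde O(H^3U)$ episodes. Indeed, if $I$ is the set of all uncertain pairs, then $Z_t=X$ and Lemma 3.2 holds with $\kappa=1$. We show that efficient learners cannot do appreciably better, even when the prior permits far faster learning.

The coins will serve as a random oracle, and the MDP will check a proof that a formula is true. The proof system uses hash trees and hashed challenges, following Merkle (1989), Fiat and Shamir (1986), Kilian (1992), Micali (2000) and Ben-Sasson et al. (2016). To resist a learner that has examined $U^{1-\eta}$ coins, we borrow the idea of input-restricting functions from Maurer and Tessaro (2007). An obstacle particular to our setting is that a coin is a single state–action pair, so the MDP forgets its computation whenever it consults one. It therefore consults at most one coin per proof, as a final spot check.

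### 4.1 THE CONSTRUCTION

We use IP = PSPACE in the following form. It is the protocol of Shamir (1992) and Shen (1992), with polynomials sent one coefficient at a time. The lucky challenges are the points where a claimed polynomial that differs from the correct one nevertheless agrees with it. This property is called round-by-round soundness (Canetti et al., 2019).

**Fact** *There is a polynomial $k=k(n)$ with the following property. Given a quantified Boolean formula $\varphi$ of length $n$ and a field $\mathbb F$ of size $2^w$, $w\le n$, one can build in polynomial time a circuit that accepts or rejects transcripts $(z_1,c_1,\dots,z_k,c_k)\in\mathbb F^{2k}$, such that:*

- *If $\varphi$ is true, each $z_l$ can be chosen as a function of $c_1,\dots,c_{l-1}$ so that the circuit always accepts.*
- *If $\varphi$ is false, each prefix $(z_1,c_1,\dots,z_l)$ has a set of at most $k$ lucky challenges, and every accepted transcript has some lucky $c_l$.*

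From now on, $n$ is the length of $\varphi$ and is sufficiently large. Let $W\ge n$ be a power of two, polynomial in $n$, that exceeds $2k+1$ plus the number of gates (of fan-in two) for all $w\le n$. Let $L$ be the least power of $2^{16}$ with $L^{1/16}\ge20nW^4$. For an integer $50\le g\le\sqrt n$, put

$$r=20g,\qquad P=L^g,\qquad q=L^{g-30},\qquad\beta=L^{-3/4},\qquad R=L^{7/8}.$$

Note that $rW^4\le L^{1/16}$ and $L^r\le2^n$.

**Coins.** A *bank* has $r$ tables. Each table has $P$ rows, and each row has $L$ coins. A *word* is an element of $[L]^r$, which we identify with $\mathbb F$. A *message* is a pair of words, its *halves*. Each message $u$ is assigned one row in each table. A *claim* $(u,y)$ consists of a message and a word. It refers to $r$ coins: in table $i$, coin number $y[i]$ in the row of $u$.

**Lemma 4.1** *If rows are assigned independently and uniformly, then with probability at least $1-1/n$:*

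*(E1) distinct messages share fewer than $r/10$ rows;*

*(E2) for every set of at most $q$ rows, fewer than $q$ messages have $r/10$ or more of their rows in the set.*

**Proof.** There are $L^{2r}$ messages, so (E1) fails with probability at most $L^{4r}2^rP^{-r/10}\le(2/L)^r$. A given message has $r/10$ or more rows in a given set of size $q$ with probability at most $2^r(q/P)^{r/10}=2^rL^{-3r}$. So (E2) fails with probability at most $(rP\cdot L^{2r}\cdot2^rL^{-3r})^q$. Both bounds are below $1/(2n)$. □

**Records.** A *record* is a sequence of $W$ words. It has positions for a word $c_0$, a transcript, and the value of each gate. A *gate test* checks one gate or checks that the output is "accept". The $l$th *link* is the claim $((c_{l-1},z_l),c_l)$, and it has a *link test*. By repetition, arrange that there are exactly $W$ tests, each reading three positions. The positions of a record are the leaves of a complete binary tree.

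**Trials.** A trial uses one bank, and the learner either passes or dies. On reaching a coin, it passes with probability equal to the bias and otherwise dies. To *audit* a claim is to move to one of its $r$ coins uniformly at random.

The learner may *probe* a coin of its choice. It then dies with probability $1/2$ and otherwise reaches that coin. If it does not probe, the trial proceeds as follows.

1. The learner names a word for the root of the tree. The environment then picks a uniformly random test.
2. For each of the test's three positions, the trial walks from the root to that leaf. At a node with word $y$, the learner names a message $u$. With probability $1/2$, the trial ends with an audit of $(u,y)$. Otherwise it moves to the required child, whose word is the corresponding half of $u$.
3. If no audit occurred, the test is applied to the three words found. A gate test passes or kills the learner according to its result. A link test audits the link.

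An episode consists of $R$ successive trials with independent banks. The only reward is $1$, for passing them all.

A state stores at most five words and a few indices. Waiting states place all coins of a bank in one layer. The result is a flat prior, constructible in time $L^{O(g)}$, with

$$L^g\le U=RrPL\le L^{g+2},\qquad H=O(R\log W)\le L.$$

### 4.2 TRUE AND FALSE FORMULAS

**Lemma 4.2** *If $\varphi$ is true, some learner uses at most $L^5$ episodes and, with probability at least $1-e^{-n}$, finds a policy of value at least $1-3L^{-1/16}$.*

**Proof.** The learner treats the banks in order, passing earlier trials with the policies already found. To *hash* a message, it spends $L^3$ episodes probing each coin in the message's $r$ rows, and returns the word listing the empirically best coins.

It sets $c_0=0$, chooses each $z_l$ as in the Fact, and lets $c_l$ be the hash of $(c_{l-1},z_l)$. It fills in the gate values. It then labels each internal node of the tree with the hash of its two children. Answering according to these labels passes every gate test and leads only to empirically best coins. At most $2W$ messages are hashed per bank, which takes $2RWrL^4\le L^5$ episodes in all.

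A row lacks a coin of bias at least $1-L^{-15/16}$ with probability at most $e^{-L^{1/16}}$. If earlier banks were learned successfully, each probe reaches its coin with probability at least $1/4$. Hoeffding's inequality then gives an estimate accurate to $1/L$, except with probability $e^{-\Omega(L)}$. By a union bound, with probability at least $1-e^{-n}$ all chosen coins have bias at least $1-3L^{-15/16}$. An episode uses at most $R$ of them. □

For false formulas, reveal all biases in a row as soon as one of its coins is reached, and say that the row is *read*. A coin is *good* if its bias is at least $1-\beta$. A claim is *valid* if all its coins are good, and *nearly valid* if at least $0.9r$ are. It is *verified* if it is valid and all its rows have been read.

Call a bank *sound* if no word is verified with two different messages, and every record either fails a gate test or has an unverified link.

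**Lemma 4.3** *Suppose $\varphi$ is false and (E1) and (E2) hold. If at most $q$ rows of a bank are read, adaptively, then the bank remains sound with probability at least $1-P^{-3}$.*

**Proof.** A message becomes *active* when exactly $r/10$ of its rows have been read. Order messages by activation time, breaking ties in a fixed way. By (E2), fewer than $q$ become active.

Consider the $j$th active message $u$. Let $F$ be its $0.9r$ rows that are unread at activation. Condition on the history up to that time and on all biases outside $F$. The coins in $F$ are still independently good with probability $\beta$. We define two failures at $u$.

*A collision* occurs if, for some earlier message $u'$ and some word $y$, both $(u,y)$ and $(u',y)$ are nearly valid. By (E1), there are then at least $0.6r$ tables in which the row of $u$ lies in $F$, differs from the row of $u'$, and has a good coin in the same position as that row. Suppose every row outside $F$ has at most $2\beta L$ good coins. Each table then has this property with probability at most $2\beta^2L=2L^{-1/2}$, independently. So a collision has conditional probability at most

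$$q\,2^r(2L^{-1/2})^{0.6r}\le qP^{-5}.$$

*A hit* occurs if $(u,y)$ is valid for some $y$ in the following set $\mathcal T$. First, put in $\mathcal T$ both halves of $u$ and of all earlier messages. Next, call an earlier message $u'$ a *source* of a word $y$ if all coins of $(u',y)$ outside $F$ are good. By (E1), such a claim is nearly valid. Starting from $u$, repeatedly pass to the source of the current message's first half, as long as it exists and is unique. For each $l\le k$ such that this trace yields $l$ messages, list these $l$ in reverse order as

$$(c_0,z_1),\ \dots,\ (c_{l-1},z_l)=u,$$

and add the lucky challenges of $(z_1,c_1,\dots,z_l)$ to $\mathcal T$.

The conditioning determines $\mathcal T$, and $|\mathcal T|\le2q+k^2$. So a hit has conditional probability at most $(2q+k^2)\beta^{0.9r}\le(2q+k^2)P^{-13}$.

Some row has more than $2\beta L$ good coins with probability at most $rPe^{-\beta L/3}$. Adding this to the failure probabilities for all $j<q$ gives less than $P^{-3}$.

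Suppose that no failure occurs. The absence of collisions gives the first condition for soundness. For the second, take a record whose links $(u_l,c_l)$ are all verified. The word $c_l$ is a half of $u_{l+1}$, and there is no hit at $u_l$. Hence $u_{l+1}$ comes strictly after $u_l$ in the activation order. So when $u_l$ became active, each $u_i$ with $i<l$ was a source of $c_i$. It was the only source, because there are no collisions. The trace from $u_l$ therefore recovered the prefix of the transcript, and $c_l$ is not lucky. This holds for every $l$, so the circuit rejects the transcript and the record fails a gate test. □

**Lemma 4.4** *Given any history in which a bank is sound, the next trial on that bank kills the learner with probability at least $\beta/(rW^4)$.*

**Proof.** A probe kills with probability at least $1/2$. Otherwise, fix the learner's random choices and its root word. Label the tree from the top, giving the children of a node the halves of the unique message verified with the node's word. Where there is no such message, use arbitrary words. By soundness, the resulting record has a failing gate test or an unverified link. The environment picks that test with probability at least $1/W$.

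Consider the $3\log_2W$ claims the learner would then make if none were audited. If one is unverified, the first such claim is audited with probability at least $W^{-3}$. If all are verified, they agree with our labels, and with probability $W^{-3}$ the test is applied to the words of our record.

So with probability at least $W^{-4}$, the learner dies or an unverified claim is audited. Such an audit reaches a coin that is unread or not good with probability at least $1/r$. An unread coin kills with conditional probability $1/2$, and a read coin that is not good kills with probability at least $\beta$. □

**Theorem 4.1** *The construction maps $\varphi$, in randomized time $L^{O(g)}$, to a flat prior with $L^g\le U\le L^{g+2}$, horizon at most $L=\mathrm{poly}(n)$, and total reward in $\{0,1\}$. With probability at least $1-1/n$:*

- *If $\varphi$ is true, some learner attains expected value at least $1-1/n$ after $L^5$ episodes.*
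- *If $\varphi$ is false, every learner has probability at most $1/U$ of earning any reward in its first $L^{g-30}$ episodes.*

**Proof.** The first claim follows from Lemma 4.2. For the second, assume (E1) and (E2). In $q$ episodes, at most $q$ rows of each bank are read. All banks thus remain sound except with probability $RP^{-3}$. By Lemma 4.4, an episode that starts with sound banks earns a reward with probability at most $\exp(-R\beta/(rW^4))\le e^{-L^{1/16}}$. Finally, $RP^{-3}+qe^{-L^{1/16}}\le1/U$. □

A learner is *efficient* if its running time is polynomial in the length of the prior's tabular description and the number of episodes.

**Corollary 4.1** *Fix $0<\eta<1/2$. Suppose an efficient learner has the following property on flat priors with $H\le U^\eta$: whenever some learner attains expected value $0.99$ after $U^\eta$ episodes, it earns a reward within $U^{1-\eta}$ episodes with probability at least $0.01$. Then BPP = PSPACE.*

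*For an absolute constant $c$, the same property with $\ln^cU$ and $U/\ln^cU$ in place of $U^\eta$ and $U^{1-\eta}$ contradicts the randomized exponential time hypothesis.*

**Proof.** Take a constant $g\ge32/\eta$. Then $L^5\le U^\eta$ and $L^{g-30}\ge U/L^{32}\ge U^{1-\eta}$. Build the prior and simulate the learner, generating coin outcomes from their posterior predictive probabilities. A reward appears with probability at least $0.01$ if $\varphi$ is true and $o(1)$ if it is false. Repetition decides $\varphi$ in randomized polynomial time.

For the second statement, take $g=\lfloor\sqrt n\rfloor$. Then $L^{32}\le\ln^cU$, and the same procedure decides formulas of length $n$ in time $2^{O(\sqrt n\log n)}$. □

The assumption BPP ≠ PSPACE cannot be weakened. For a flat prior and polynomially many episodes, backward induction over histories computes Bayes-optimal actions in polynomial space.

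### 4.3 BOTH REQUIREMENTS ARE NEEDED

**Theorem 4.2** *For each $0<\eta<1/2$, there are randomized polynomial-time reductions from $\varphi$ to independent priors with $H\le U^\eta$, of each of the following kinds.*

*(a) The transitions are known. If $\varphi$ is true, some learner finds a policy of the maximum value $1$ in $U^\eta$ episodes, with probability at least $1-e^{-n}$. If $\varphi$ is false, every learner has expected reward at most $1-U^{-\eta}$ in each of its first $U^{1-\eta}$ episodes.*

*(b) We have $\tau(U^{-\eta})\le H^{-2}$ and $\Pr(V_X^*\ge1)\ge1-H^{-2}$. If $\varphi$ is true, some online learner has error at most $H^{-2}$ after $U^\eta$ episodes. If $\varphi$ is false, every online learner has expected reward $o(1)$ in each of its first $U^{1-\eta}$ episodes.*

**Proof.** (a) Take $g\ge32/\eta$ and use a single trial. Passing a gate test pays $1$. Each coin pays a fixed unknown reward, which is $1$ with prior probability $\beta$ and otherwise $0$. Call it good if it pays $1$. A row has no good coin with probability at most $e^{-L^{1/4}}$, so the learner of Lemma 4.2 finds a policy of value $1$. Lemma 4.3 is unchanged. In Lemma 4.4, the probability of earning nothing becomes at least $1/(2rW^4)$. For false $\varphi$, the expected reward is thus at most $1-1/(2rW^4)+P^{-3}\le1-1/L$.

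(b) Take an integer $D\ge10/\eta$ and put $g=D^2$ and $J=L^D$. Add a $J$-ary tree of depth $D$. Each non-root node is independently *open* with probability $L/J$. Its only action leads to its parent if it is open, and to death otherwise. The root pays $1$.

At the start, the learner may enter any leaf $v\in[J]^D$ and collect the bonus $\sum_{l=1}^DL^{-5l}(1-v_l/J)$. Alternatively, it may attempt the $R$ trials. Passing them now pays nothing, but lets it, with probability $1/2$, enter a tree node of its choice. Otherwise it dies. Waiting states align the layers, and the bounds on $U$ and $H$ still hold.

Descend from the root, always taking the first open child. Except with probability $D(e^{-L}+L^{-3})\le L^{-2}/2$, this reaches a leaf $v$, and at each level the next $J/L^4$ children are closed. Any other leaf with an open path to the root first differs from $v$ at some level $l$. Its bonus is then smaller by at least $L^{-5l}(L^{-4}-2L^{-5})\ge L^{-5D-5}\ge U^{-\eta}$. All remaining first actions have value at most $1/2$, and the optimal trajectory offers no further choices. This proves the claims on $\tau$ and $V_X^*$.

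If $\varphi$ is true, the learner first masters the trials. It then carries out the descent, making $L$ attempts to examine each of $DJ$ nodes. This takes at most $L^{D+2}\le U^\eta$ episodes and has error at most $L^{-2}$.

If $\varphi$ is false, consider $T=L^{g-D-30}\ge U^{1-\eta}$ episodes. By Theorem 4.1, deleting the exit from the trials changes the process with probability $o(1)$. After this deletion, a node at depth $l-1$ can be reached only through an open child. A node visited for the first time is open with conditional probability $L/J$. So the expected number of distinct visited nodes shrinks by this factor at each level, and the root is reached with probability at most $T(L/J)^D=L^{-30}$. The bonuses are $o(1)$. □

In both cases, simulation would distinguish true formulas from false ones for any efficient learner that kept pace with the best one. Take $\eta$ small and assume BPP ≠ PSPACE. By (a), no efficient learner achieves a polynomial comparison like Corollary 3.1 without the perturbation, even when $\kappa=1$. By (b), none satisfies Theorem 3.1 online with $\kappa$ replaced by a polynomial in $H$, $N$ and $1/\Delta$.

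## 5 CONCLUSIONS

We compared efficient exploration with the best possible use of an independent prior. When near-ties are rare and the pairs favored by a sampled model can actually be tried, posterior sampling pays only for as many pairs as the best learner must examine. When either condition fails, an efficient learner can be forced to spend almost one episode per uncertain pair, although a tiny fraction of that would suffice. The linear dependence on the number of uncertain pairs in bounds like that of **BOSS** is therefore a computational necessity, even on priors that are statistically easy.

Several gaps remain. For uniform Dirichlet priors, our online bound is exponential in $H$, while Theorem 4.2(b) uses other priors for its tree. Corollary 3.1 holds the competing learner to a finer accuracy than **PSRL**. The lower bound is tight in $U$, but the known part of its MDP is polynomially larger than $U$. We have also not extended the competitive bound to a single trajectory without resets.

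## References

Asmuth, J., Li, L., Littman, M. L., Nouri, A., & Wingate, D. (2009). A Bayesian sampling approach to exploration in reinforcement learning. *UAI*.

Beier, R., & Vöcking, B. (2006). Typical properties of winners and losers in discrete optimization. *SIAM J. Computing*.

Ben-Sasson, E., Chiesa, A., & Spooner, N. (2016). Interactive oracle proofs. *TCC*.

Canetti, R., Chen, Y., Holmgren, J., Lombardi, A., Rothblum, G., Rothblum, R., & Wichs, D. (2019). Fiat–Shamir: From practice to theory. *STOC*.

Fiat, A., & Shamir, A. (1986). How to prove yourself. *CRYPTO*.

Foster, D. J., Golowich, N., & Han, Y. (2023). Tight guarantees for interactive decision making with the decision-estimation coefficient. arXiv:2301.08215.

Fried, D., Shimony, S. E., Benbassat, A., & Wenner, C. (2013). Complexity of Canadian traveler problem variants. *Theoretical Computer Science*.

Goo, T., & Hong, K. (2026). Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246.

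Guha, S., & Munagala, K. (2014). Stochastic regret minimization via Thompson sampling. *COLT*.

Hao, B., & Lattimore, T. (2022). Regret bounds for information-directed reinforcement learning. *NeurIPS*.

Kane, D., Liu, S., Lovett, S., & Mahajan, G. (2022). Computational-statistical gaps in reinforcement learning. *COLT*.

Kilian, J. (1992). A note on efficient zero-knowledge proofs and arguments. *STOC*.

Kolter, J. Z., & Ng, A. Y. (2009). Near-Bayesian exploration in polynomial time. *ICML*.

Lusena, C., Goldsmith, J., & Mundhenk, M. (2001). Nonapproximability results for partially observable Markov decision processes. *JAIR*.

Maurer, U., & Tessaro, S. (2007). Domain extension of public random functions: Beyond the birthday barrier. *CRYPTO*.

Merkle, R. (1989). A certified digital signature. *CRYPTO*.

Micali, S. (2000). Computationally sound proofs. *SIAM J. Computing*.

O'Donnell, R., Saks, M., Schramm, O., & Servedio, R. (2005). Every decision tree has an influential variable. *FOCS*.

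Osband, I., Russo, D., & Van Roy, B. (2013). (More) efficient reinforcement learning via posterior sampling. *NIPS*.

Osband, I., & Van Roy, B. (2017). Why is posterior sampling better than optimism for reinforcement learning? *ICML*.

Russo, D., & Van Roy, B. (2018). Learning to optimize via information-directed sampling. *Operations Research*.

Sellke, M., & Valiant, G. (2026). Thompson sampling is 2-competitive for mistakes. arXiv:2607.12389.

Shamir, A. (1992). IP = PSPACE. *JACM*.

Shen, A. (1992). IP = PSPACE: Simplified proof. *JACM*.

Strens, M. (2000). A Bayesian framework for reinforcement learning. *ICML*.
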